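# ON THE EXACT WORST-CASE RATE OF DENNIS, EL-ALEM, AND MACIEL'S CLASS OF TRUST-REGION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

El-Alem proved that Dennis, El-Alem, and Maciel's algorithms for equality constrained optimization approach feasibility, and approach stationarity along a subsequence. We determine how fast they converge. The standing assumptions are uniformly independent constraint gradients, bounded multiplier and Hessian estimates, and either El-Alem's bounds on the problem functions or alternative conditions that involve only the problem and the initial data.

We prove that the whole sequence of first-order residuals tends to zero. A positive nonincreasing sequence is the record of best residuals of some run if and only if its fourth powers are summable. The worst-case number of iterations for tolerance $\varepsilon$ has exact order $\varepsilon^{-4}$, and full Newton steps attain it. Changing one coefficient in the penalty update lowers the exponent to 2, which no method can improve uniformly in the dimension.

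KEY WORDS: Equality constraints, trust region, augmented Lagrangian, global convergence, worst-case complexity

## 1 INTRODUCTION

Composite-step trust-region methods are a standard way to globalize successive quadratic programming (SQP) for the problem

$$\text{(EQ)}\qquad \text{minimize } f(x)\quad\text{subject to } C(x)=0 .$$

Here $f:\Re^n\to\Re$ and $C:\Re^n\to\Re^m$ are twice continuously differentiable and $m<n$. The splitting of the step into normal and tangential parts goes back to Byrd and Omojokun; see Omojokun (1989)[13].

Dennis, El-Alem, and Maciel (1997)[5] analyzed a large class of such methods, called the DEM class below. It allows inexact and oblique steps and arbitrary bounded multipliers. Steps are judged by the augmented Lagrangian, with the penalty update of El-Alem (1991)[7]. El-Alem (1997)[8] proved that the constraint violation tends to zero and that the reduced gradient tends to zero along a subsequence. That theory gives no rate. It also assumes that the iterates stay in a convex set on which $f$ and $C$ are bounded.

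One might expect $O(\varepsilon^{-2})$ iterations to suffice. Gratton, Sartenaer, and Toint (2008)[11] proved this bound for unconstrained trust-region methods. Curtis, O'Neill, and Robinson (2022)[4] proved it for an SQP method with a nonsmooth merit function. Goyens, Eftekhari, and Boumal (2024)[10] obtained it by minimizing Fletcher's penalty function. More recent bounds concern inexact stochastic SQP, in O'Neill and Tang (2026)[14], and cubic models, in Dimou and O'Neill (2026)[6]. These results do not cover the DEM class.

We show that the expectation is false. Under the assumptions of Sections 2 and 3, we prove the following.

1. The whole sequence of first-order residuals tends to zero, even if the penalty parameter is unbounded (Theorem 4.6).
2. The possible records of best residuals are exactly the nonincreasing sequences with summable fourth powers. The worst case is of order $\varepsilon^{-4}$ iterations and $\varepsilon^{-4}\log(1/\varepsilon)$ trial steps (Theorem 4.9). The iteration count is attained in three variables by Newton's method for the optimality system, with every step accepted and with derivatives of each order bounded independently of $\varepsilon$.
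3. If one coefficient in the penalty update is changed, squares replace fourth powers. The minimum radius then becomes unnecessary. Without it, and with a bounded expansion factor, $O(\varepsilon^{-2})$ trial steps suffice (Theorem 4.10).

These results also hold under hypotheses that can be checked before the run. Solodov (2009)[15] obtained convergence without boundedness assumptions for a different, line-search SQP method with convex inequality constraints.

Several tools are borrowed. The quotient of the merit function by the penalty parameter, and the prototypes of the bounds in Lemma 4.3, come from [8]. The passage from a subsequence to the whole sequence adapts an argument of Thomas (1975)[16]. Building slow examples by interpolation follows Cartis, Gould, and Toint (2010)[3]. Prescribing a whole convergence curve is in the spirit of Greenbaum, Pták, and Strakoš (1996)[12]. Penalty updates that reserve part of the model decrease are familiar in line-search SQP; see Gill, Murray, Saunders, and Wright (1992)[9] and Byrd, Curtis, and Nocedal (2008)[1].

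Section 2 describes the algorithms and Section 3 the problems. Section 4 contains the proofs, and Section 5 some closing remarks. A subscript $k$ indicates evaluation at the iterate $x_k$. Norms are Euclidean or induced by the Euclidean norm.

## 2 THE CLASS OF ALGORITHMS

### 2.1 Description of the class

Let $\ell(x,\lambda)=f(x)+\lambda^TC(x)$ and

$$\Phi(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2,\qquad q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\tfrac12s^TH_ks .$$

The matrix $H_k$ is symmetric, and the columns of $W_k$ are a basis of the null space of $\nabla C_k^T$.

A *trial* at $x_k$ consists of a radius $\delta$, a step $s=s^n+s^t$, a multiplier $\lambda_+$, and a penalty parameter $\rho$. We require $\nabla C_k^Ts^t=0$ and $\|s\|\le\delta$. Define

$$\begin{aligned}
N&=\|C_k\|^2-\|C_k+\nabla C_k^Ts\|^2,\\
T&=q_k(s^n)-q_k(s),\\
R&=q_k(s^n)-q_k(0)+(\lambda_+-\lambda_k)^T(C_k+\nabla C_k^Ts).
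\end{aligned}$$

Thus $N$ and $T$ are the normal and tangential decreases. The predicted and actual reductions of [5, 8] are

$$Pred=T-R+\rho N,\qquad Ared=\Phi(x_k,\lambda_k;\rho)-\Phi(x_k+s,\lambda_+;\rho).\tag{1}$$

We write the penalty update with a parameter $\tau\in[0,1)$:

$$\text{if } Pred<\tau T+\tfrac12\rho N,\quad\text{replace }\rho\text{ by }\frac{2[R-(1-\tau)T]}{N}+\beta_0 .\tag{2}$$

The update can only increase $\rho$, and afterwards

$$Pred\ge\tau T+\tfrac12\rho N.\tag{3}$$

### 2.2 Summary of the class

**Algorithm 2.1.**

**step 0.** Choose $x_0$, $\lambda_0$, $\rho_{-1}\ge1$, $\beta_0>0$, $\eta_1,\alpha\in(0,1)$, and $\varepsilon_{tol}\ge0$. Choose $\delta_{\min}\le\delta_{\rm init}\le\delta_{\max}$ with $\delta_{\rm init}>0$. Put $\delta=\delta_{\rm init}$ and $k=0$.

**step 1.** Stop if $\|W_k^T\nabla f_k\|+\|C_k\|\le\varepsilon_{tol}$. Otherwise choose $H_k$ and put $\rho=\rho_{k-1}$.

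**step 2.** Choose $s$ and $\lambda_+$, and apply (2).

**step 3.** If $Ared<\eta_1Pred$, put $\delta=\alpha\|s\|$ and return to step 2. The value of $\rho$ may be kept or reset to $\rho_{k-1}$.

**step 4.** Otherwise accept the trial and give its quantities the subscript $k$. Put $x_{k+1}=x_k+s_k$ and $\lambda_{k+1}=\lambda_+$. Choose $\delta\in[\max\{\delta_k,\delta_{\min}\},\delta_{\max}]$, increase $k$ by one, and go to step 1.

The *DEM class* has $\tau=0$ and $\delta_{\min}>0$. The *modified class* has $0<\tau<1$ and $\delta_{\min}\ge0$.

### 2.3 Algorithmic assumptions

As in [8], the following conditions hold at every trial, with fixed $\sigma_1\in(0,1)$ and $\sigma_2,\sigma_3\in(0,1]$.

**(A1)** $\|s^n\|\le\sigma_1\delta$, and $N$ is at least $\sigma_2$ times the Cauchy decrease of $\|C_k+\nabla C_k^Ts\|^2$ in that ball.

**(A2)** $T$ is at least $\sigma_3$ times the largest decrease of $q_k$ from $s^n$ along $-W_kW_k^T\nabla q_k(s^n)$ within the trust region.

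**(A3)** $\|s^n\|\le K_1\|C_k\|$.

**(A4)** The singular values of $W_k$ lie in a fixed compact subset of $(0,\infty)$.

**(A5)** All multipliers, including those of rejected trials, have norm at most $\Lambda$.

**(A6)** The matrices $H_k$ are uniformly bounded.

If $\nabla C_k$ has full rank, then $N=0$ only when $C_k=0$. In that case $R=0$, and (2) changes nothing.

## 3 PROBLEM ASSUMPTIONS

We assume throughout that one of two hypotheses holds. The first is that of [5, 8].

**(P)** All iterates and trial points lie in a convex set $\Omega$. On $\Omega$, the matrix $\nabla C$ has full rank, and $f$, $C$, their first and second derivatives, and $(\nabla C^T\nabla C)^{-1}$ are bounded.

This is a condition on the run, since it can never hold with $\Omega=\Re^n$. Indeed, $C$ would then grow linearly along the solutions of $\dot x=\nabla C(\nabla C^T\nabla C)^{-1}e$ for any fixed $e\ne0$.

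The second hypothesis does not mention the iterates.

**(Q)** For some $r>0$, let $\Omega_0=\{x:\|C(x)\|\le r\}$, and let $\Omega$ be the set of points within distance $\delta_{\max}$ of $\Omega_0$.

- **(Q1)** On $\Omega$ we have $f\ge f_{\rm low}$, $\|\nabla f\|+\|\nabla^2f\|\le L(1+f-f_{\rm low})$, and $\|C''\|\le L$.
- **(Q2)** On $\Omega_0$, the matrix $\nabla C$ has full rank, and $\nabla C$ and $(\nabla C^T\nabla C)^{-1}$ are bounded.
- **(Q3)** $x_0\in\Omega_0$ and $\|C_0\|^2+(\ell_0-\ell_{\rm low})/\rho_{-1}\le r^2$, where $\ell_{\rm low}=f_{\rm low}-\Lambda\sup_\Omega\|C\|$.

The supremum is finite by Taylor's theorem. Two cases show the scope of (Q).

First, suppose that the bounds in (Q1) and (Q2) hold on all of $\Re^n$. Then $\sup_\Omega\|C\|$ grows at most linearly in $r$. So (Q3) holds for large $r$, *from every starting point*. The condition on $f$ covers every function bounded below with bounded Hessian, and every polynomial with positive definite leading form.

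Second, suppose that $\Omega_0$ is compact, $\nabla C$ has full rank on it, and $\|C_0\|<r$. Then (Q) holds for every $f$ once $\rho_{-1}$ is large enough. This covers spheres and orthogonality constraints.

Under (P), we put $\Omega_0=\Omega$ and let $r>0$ bound $\|C\|$ there. Then (Q1) and (Q2) hold, and we define $\ell_{\rm low}$ as above.

## 4 GLOBAL CONVERGENCE AND ITS RATE

Let $P_k$ be the orthogonal projector onto the null space of $\nabla C_k^T$, and put

$$c_k=\|C_k\|,\qquad g_k=\|P_k\nabla f_k\|,\qquad \varepsilon_k=\min_{j\le k}\big(\|W_j^T\nabla f_j\|+\|C_j\|\big).$$

By (A4), $g_k$ and $\|W_k^T\nabla f_k\|$ agree up to constant factors. We call $\{\varepsilon_k\}$ the *record* of the run.

The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They depend only on the constants of Sections 2 and 3, other than $\varepsilon_{tol}$, and on an upper bound for $f_0-f_{\rm low}$.

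The first three subsections give upper bounds. The fourth constructs slow runs, and the fifth states the main results.

### 4.1 Technical Lemmas

Put $F_k=1+f_k-f_{\rm low}$ and

$$E_k^-=1+\ell_k-\ell_{\rm low}+\rho_{k-1}c_k^2,\qquad E_k=1+\ell_k-\ell_{\rm low}+\rho_kc_k^2 .$$

The acceptance test and (3) give

$$E_{k+1}^-\le E_k-\eta_1Pred_k\le E_k.\tag{4}$$

**Lemma 4.1.** *Every iterate lies in $\Omega_0$. Moreover, $F_k\le E_k^-$ and $E_k/\rho_k\le E_k^-/\rho_{k-1}\le K$.*

*Proof.* If $x_k\in\Omega$, then $\ell_k-\ell_{\rm low}\ge f_k-f_{\rm low}\ge0$. Hence $F_k\le E_k^-$, and

$$E_k/\rho_k\le E_k^-/\rho_{k-1},\qquad (E_k-1)/\rho_k\le(E_k^--1)/\rho_{k-1}.$$

With (4), this proves the lemma under (P).

Under (Q), suppose that $x_0,\dots,x_k\in\Omega_0$. Then $x_{k+1}\in\Omega$, and the same inequalities give

$$c_{k+1}^2\le(E_{k+1}^--1)/\rho_k\le(E_0^--1)/\rho_{-1}\le r^2 .$$

So $x_{k+1}\in\Omega_0$, and induction completes the proof. □

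**Lemma 4.2.** *At every trial of iteration $k$,*

$$N\ge\kappa c_k\min\{c_k,\delta\},\qquad T\ge\kappa\hat g_k\min\{\hat g_k,\delta\},\tag{5}$$

*where $\hat g_k=\max\{0,g_k-Kc_k\}$, and*

$$|R|\le KF_kc_k,\qquad |Ared-Pred|\le K\|s\|^2\big(F_k+\rho c_k+\rho\|s\|^2\big).\tag{6}$$

*Proof.* The standard Cauchy estimates [8, Lemmas 4.1 and 4.2] are (5) with $\|W_k^T\nabla q_k(s^n)\|$ in place of $\hat g_k$. They use only the bounds on $\nabla C_k$, $(\nabla C_k^T\nabla C_k)^{-1}$, $W_k$, and $H_k$ at the current point. By (A3), (A4), and (A6), we have $\|W_k^T\nabla q_k(s^n)\|\ge\kappa\hat g_k$. This proves (5).

The bound on $R$ follows from (A3), $\|\nabla_x\ell_k\|\le KF_k$, and $\|C_k+\nabla C_k^Ts\|\le c_k$.

The segment from $x_k$ to $x_k+s$ lies in $\Omega$. By (Q1) and Gronwall's inequality, $\|\nabla^2f\|\le Le^{L\delta_{\max}}F_k$ on it. Let $e=C(x_k+s)-C_k-\nabla C_k^Ts$, so that $\|e\|\le L\|s\|^2/2$. From (1),

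$$\begin{aligned}Pred-Ared={}&f(x_k+s)-f_k-\nabla f_k^Ts-\tfrac12s^TH_ks+\lambda_+^Te\\&+\rho\big(2e^T(C_k+\nabla C_k^Ts)+\|e\|^2\big).\end{aligned}$$

Bounding each term gives (6). □

The next lemma does not use $\delta_{\min}$.

**Lemma 4.3.** *Each iteration ends after finitely many trials. At every trial of iteration $k$,*

$$\delta\ge\kappa c_k,\qquad Pred\ge\kappa\rho c_k^2,\qquad\text{and}\quad \rho c_k\le KF_k\ \text{ if }\rho>\rho_{k-1}.\tag{7}$$

*Furthermore,*

$$c_{k+1}\le(1-\kappa)c_k+K\|s_k\|^2.\tag{8}$$

*Proof.* Lemma 4.1 gives $F_k\le K\rho$. So (6) yields $|Ared-Pred|\le K\rho\|s\|^2$. By (3) and (5),

$$Pred\ge\kappa\rho c_k\min\{c_k,\|s\|\}.$$

A rejected step therefore has $\|s\|\ge\kappa c_k$. Hence the radius after any rejection is at least $\kappa_1c_k$, for a constant $\kappa_1>0$.

By (5) and Taylor's theorem, there is $\kappa_2\in(0,1]$ with

$$c_{k+1}\le c_k-\kappa_2\min\{c_k,\delta_k\}+L\|s_k\|^2.\tag{9}$$

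Put $\kappa_3=\min\{1,\kappa_1,\delta_{\rm init}/r,\kappa_2/(Lr)\}$. The initial radius is at least $\kappa_3c_0$. Suppose that $\delta_k\ge\kappa_3c_k$.

If $L\delta_k\ge\kappa_2$, then $\delta_k\ge\kappa_3r\ge\kappa_3c_{k+1}$. Otherwise (9) gives $c_{k+1}\le\max\{c_k,\delta_k\}$, and again $\delta_k\ge\kappa_3c_{k+1}$. Acceptance does not reduce the radius. By induction, $\delta\ge\kappa_3c_k$ at all trials.

It follows that $N\ge\kappa c_k^2$. Now (3) gives the bound on $Pred$, and (9) gives (8). A value produced by (2) is at most $2|R|/N+\beta_0\le KF_k/c_k$. This proves (7).

Each rejection multiplies the radius by at most $\alpha$. If $c_k>0$, the number of trials is therefore finite. If $c_k=0$, then $\rho$ stays fixed and $Pred\ge\kappa g_k\min\{g_k,\delta\}$ with $g_k>0$. By (6), a trial with small $\delta$ is accepted. □

### 4.2 Intermediate Results

The penalty parameter need not be bounded. For example, take $f(u,z)=-z$, $C(u,z)=z$, zero multipliers and Hessians, and steps that halve $z>0$. Then (3) forces $\rho_k\ge4/(3z_k)$.

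Every increase of $\rho$ raises the merit function. We show that these increases have a finite total.

**Lemma 4.4.** *We have*

$$\sup_kE_k\le K,\qquad\sum_k(\rho_k-\rho_{k-1})c_k^2\le K,\qquad\sum_kPred_k\le K .$$

*Proof.* Let $J_k=E_k-E_k^-=(\rho_k-\rho_{k-1})c_k^2$. By (7) and Lemma 4.1, there is a constant $K_0$ such that $\rho_kc_k\le K_0E_k^-$ whenever $J_k>0$. Hence, for all $k$,

$$E_k\le(1+K_0r)E_k^-,\qquad J_k\le K_0^2(E_k^-)^2\Big(\frac1{\rho_{k-1}}-\frac1{\rho_k}\Big).\tag{10}$$

Put $V_k=E_k/\rho_k$. By (4), (7), and Lemma 4.1,

$$V_{k+1}\le E_{k+1}^-/\rho_k\le V_k-\kappa c_k^2 .$$

So $V_k$ is nonincreasing and $\sum c_k^2\le K$.

As long as $V_k>1/(2K_0^2)$, we have

$$J_k\le\rho_kc_k^2\le2K_0^2E_kc_k^2\le KE_k^-c_k^2 .$$

For these indices, (4) gives $E_k\le E_0^-\prod_{j\le k}(1+Kc_j^2)\le K$.

Suppose there is a first index $p$ with $V_p\le1/(2K_0^2)$. Then $E_p\le K$ by (10). For $k>p$, (4) and (10) give

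$$\frac1{E_{k-1}}-\frac1{E_k}\le\frac{J_k}{(E_k^-)^2}\le K_0^2\Big(\frac1{\rho_{k-1}}-\frac1{\rho_k}\Big).$$

Summing, we obtain

$$\frac1{E_k}\ge\frac1{E_p}-\frac{K_0^2}{\rho_p}\ge\frac1{2E_p}.$$

Thus $E_k\le K$ for every $k$. The second inequality of (10) now gives $\sum J_k\le K$. Finally, (4) gives $\eta_1\sum Pred_k\le E_0^-+\sum J_k$. □

From now on we absorb $F_k$ into the constants. In particular, $\|\nabla f_k\|\le K$.

Call a run *balanced* if $Pred\ge\omega T$ at every trial, for a fixed $\omega>0$. For such runs, constants may also depend on $\omega$. By (3), every run of the modified class is balanced.

**Lemma 4.5.** *Let $0<\varepsilon\le1$, and suppose that $g_j+c_j\ge\varepsilon$ for all $j\le k$. At every trial of iterations $0,\dots,k$:*

*(i) in the DEM class, $\delta\ge\kappa\varepsilon^2$ and $Pred\ge\kappa\varepsilon^4$;*

*(ii) in a balanced run of either class, $\delta\ge\kappa\varepsilon$ and $Pred\ge\kappa\varepsilon^2$.*

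*Proof.* Let $a\in(0,\alpha)$ be a small constant, and put $b=a^{3/2}$. In this proof, $K$ and $\kappa$ do not depend on $a$. By (7), there is $K_*\ge\rho_{-1}$ such that a value of $\rho$ produced by (2) in iteration $j$ is at most $K_*/c_j$. We maintain by induction the bound

$$\rho\le K_*/(b\varepsilon^2).\tag{11}$$

It holds initially, and every iteration with $c_j\ge b\varepsilon^2$ preserves it.

Consider an iteration with $c_j<b\varepsilon^2$, and a trial with $\delta\ge a\varepsilon$. For small $a$ we have $\hat g_j\ge\varepsilon/2$. Thus

$$T\ge\kappa\varepsilon\min\{\varepsilon,\delta\}\ge\kappa a\varepsilon^2,\qquad |R|\le Kb\varepsilon^2\le\tfrac12(1-\tau)T .$$

So (2) does not change $\rho$, and

$$Pred\ge\kappa\varepsilon\min\{\varepsilon,\delta\}.\tag{12}$$

If $\|s\|<a\varepsilon/\alpha$, then (11) gives $\rho c_j+\rho\|s\|^2\le K$. Since $\|s\|\le\min\{\varepsilon,\delta\}$, we get

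$$|Ared-Pred|\le K\|s\|^2\le Ka\,Pred .$$

For small $a$, such a step is accepted. Consequently, if the iteration starts with $\delta\ge a\varepsilon$, then all its radii are at least $a\varepsilon$. Also, (11) and (12) hold throughout it.

To prove (i), take $a\le\delta_{\min}$. Every iteration then starts with $\delta\ge a\varepsilon$, so the preceding argument handles those with $c_j<b\varepsilon^2$. For the others, (7) gives $\delta\ge\kappa b\varepsilon^2$ and $Pred\ge\kappa b^2\varepsilon^4$.

To prove (ii), take $a\le\delta_{\rm init}$, and consider an iteration with $c_j\ge b\varepsilon^2$. Balance and (7) give $Pred\ge\kappa(T+\rho c_j^2)$. Either $c_j\ge\kappa\varepsilon$ or $\hat g_j\ge\varepsilon/2$, so (12) holds again. If $\|s\|<a\varepsilon/\alpha$, then $\|s\|^2\le Ka^{1/2}c_j$. Hence

$$|Ared-Pred|\le Ka\varepsilon\min\{\varepsilon,\delta\}+Ka^{1/2}\rho c_j^2\le Ka^{1/2}Pred .$$

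For small $a$, the step is accepted. Both kinds of iteration therefore preserve $\delta\ge a\varepsilon$, and (12) gives $Pred\ge\kappa a\varepsilon^2$. Fixing $a$ completes the proof. □

### 4.3 Convergence of the Whole Sequence of Residuals

**Theorem 4.6.** *In the DEM class, $\sum\varepsilon_k^4\le K$. In a balanced run, $\sum\varepsilon_k^2\le K$. Both sums range over the iterations performed.*

*If a run of either class does not stop, then $f_k$ converges and*

$$\lim_{k\to\infty}\big(\|W_k^T\nabla f_k\|+\|C_k\|\big)=0 .$$

*Proof.* For a suitable constant $\kappa$, the number $\varepsilon=\kappa\varepsilon_k$ satisfies the hypothesis of Lemma 4.5. Hence $Pred_k\ge\kappa\varepsilon_k^4$ in the DEM class, and $Pred_k\ge\kappa\varepsilon_k^2$ in a balanced run. Lemma 4.4 gives the two sums.

Consider an infinite run. By (4) and Lemma 4.4, $E_k$ converges. By (7), $\rho_kc_k^2\to0$. Hence $c_k\to0$ and $f_k$ converges. All residuals are positive and $\varepsilon_k\to0$, so $\liminf g_k=0$.

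Suppose that $\limsup g_k>2\varepsilon>0$. There are arbitrarily large indices $p<p'$ such that

$$g_p>2\varepsilon,\qquad g_k>\varepsilon\quad(p\le k<p'),\qquad g_{p'}\le\varepsilon .$$

Put $S=\sum_{k=p}^{p'-1}\|s_k\|$. By (Q1), (Q2), and the bound on $F_k$, we have $|g_{k+1}-g_k|\le K\|s_k\|$. Thus $S\ge\varepsilon/K$.

On the other hand, for large $p$ and $p\le k<p'$, (1), (5), and (6) give

$$\kappa\varepsilon\min\{\varepsilon,\delta_k\}\le T_k\le Pred_k+Kc_k .$$

The right side tends to zero. So $\|s_k\|\le K(Pred_k+c_k)/\varepsilon$, and these step lengths tend to zero uniformly as $p\to\infty$. Summing (8) gives

$$\kappa\sum_{k=p}^{p'-1}c_k\le c_p+K\sum_{k=p}^{p'-1}\|s_k\|^2=o(1)+o(1)S .$$

Since $\sum Pred_k$ converges, it follows that $S\le o(1)+o(1)S$. This contradicts $S\ge\varepsilon/K$. □

### 4.4 Slow Runs

When $\tau=0$, the test in (2) allows $R$ to cancel all of $T$. A constraint violation of order $\varepsilon^2$ is enough for this, and what remains of $Pred$ has order $\varepsilon^4$. We show that this can happen at every iteration.

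Consider two rules. Both use an orthonormal $W_k$, the exact Hessian $H_k=\nabla_x^2\ell(x_k,\lambda_k)$, and the exact solution of the tangential subproblem. By the *exact normal step* we mean the minimum-norm minimizer of $\|C_k+\nabla C_k^Ts\|$ on $\|s\|\le\sigma_1\delta$.

**Rule (a).** Take the exact normal step. Let $\lambda_+$ be the multiplier of the quadratic subproblem, that is, the least-squares solution of $\nabla C_k\lambda=-(\nabla f_k+H_ks)$.

**Rule (b).** Take $\theta$ times the exact normal step, where $0<\theta<1$ and $\theta(2-\theta)\ge\sigma_2$. Use the least-squares multipliers $\lambda(x)=-(\nabla C^T\nabla C)^{-1}\nabla C^T\nabla f$.

**Lemma 4.7.** *Fix the parameters of Algorithm 2.1, with $\tau=0$, and one of the two rules. Let $\{\xi_k\}$ be positive and nonincreasing, with $\xi_0\le\sigma_1\delta_{\rm init}/2$ and $\sum\xi_k^4\le B$.*

*There are a $C^\infty$ problem with $n=3$, $m=1$, and starting values, such that the run satisfies (A1)–(A6), (P), and (Q), and*

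$$\|W_k^T\nabla f_k\|+\|C_k\|=\xi_k\quad\text{for every }k .$$

*At every iteration the trust region is inactive, the reduced Hessian is positive definite, $\rho_k=\rho_{-1}$, and $Ared_k=Pred_k$. The function $f$, and all derivatives of $f$ and $C$, are bounded on $\Re^3$. The bounds depend only on the order of the derivative, on $B$, and on the parameters.*

*Proof.* Write $x=(u,y,z)$, $e_k=(-1)^k$, $d=\delta_{\rm init}/2$, and $\rho=\rho_{-1}$. Put $\lambda_k=-e_k/2$. Define $w$ and $\mu_k$ as follows:

- for rule (a), put $\theta=1$, $w=1$, and $\mu_k=-e_k/2$;
- for rule (b), put $w=1/(1-\theta)$ and $\mu_k=e_k/2$.

Define $t_k>0$ by

$$\sqrt{t_k^2+t_k^4/d^2}+wt_k^2=\xi_k .\tag{13}$$

The sequence $t_k$ is nonincreasing, and $t_k+wt_k^2\le\xi_k$. Put $\gamma_k=e_kwt_k^2$. The intended iterates are $x_k=(kd,y_k,z_k)$, where

$$y_0=z_0=0,\qquad y_{k+1}=y_k+e_kt_k,\qquad z_{k+1}=z_k-\theta\gamma_k .$$

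These are alternating sums, so $|y_k|\le t_0\le\xi_0$ and $|z_k|\le wt_0^2\le\xi_0$.

Choose a smooth $\varphi$ with compact support in $(-1,1)$, equal to 1 near 0, whose integer translates sum to 1. Choose a smooth compactly supported $\chi$ with $\chi(v)=v$ for $|v|\le\delta_{\max}$. With $\varphi_k(u)=\varphi(u/d-k)$, define

$$f=\tfrac12\chi(y)^2+\sum_{k\ge0}\varphi_k(u)\Big[a_k+\tfrac12t_k^2\big(\tfrac ud-k-1\big)^2-y_{k+1}\chi(y)+\mu_k\chi(z)\Big],$$

$$C=z+\sum_{k\ge0}\varphi_k(u)(\gamma_k-z_k).$$

The constants $a_k$ will be chosen below. Near $x_k$ only the $k$th terms are present. Hence

$$C_k=\gamma_k,\qquad\nabla C_k=(0,0,1)^T,\qquad\nabla^2C_k=0,$$

$$\nabla f_k=(-t_k^2/d,\,-e_kt_k,\,\mu_k)^T,\qquad H_k=\operatorname{diag}(t_k^2/d^2,1,0).$$

By (13), the residual at $x_k$ is $\xi_k$.

Let $\delta\ge\delta_{\rm init}$. Since $|\gamma_k|<\sigma_1\delta$, the rule gives $s^n=(0,0,-\theta\gamma_k)^T$. The unconstrained tangential minimizer is $s^t=(d,e_kt_k,0)^T$. Their sum is $x_{k+1}-x_k$, and its length is at most $d+\xi_k<\delta$.

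Rule (a) gives $\lambda_+=-\mu_k$, and rule (b) gives $\lambda_+=-\mu_{k+1}$. In both cases this is $\lambda_{k+1}$. Conditions (A1)–(A6) hold. Direct calculation gives

$$T=t_k^2,\qquad R=\big[(1-\theta)\lambda_{k+1}-\lambda_k-\theta\mu_k\big]\gamma_k=t_k^2,\qquad N=\theta(2-\theta)\gamma_k^2 .\tag{14}$$

Thus $Pred_k=\rho N\le\rho w^2\xi_k^4$, and (2) leaves $\rho$ unchanged.

None of these quantities depends on the $a_k$. Choose each $a_k$ so that

$$\Phi(x_k,\lambda_k;\rho)=-\sum_{j<k}Pred_j .\tag{15}$$

Then $Ared_k=Pred_k$. Every step is accepted, and the radius never falls below $\delta_{\rm init}$. By induction, the algorithm generates the intended iterates.

The right side of (15) is bounded by $\rho w^2B$ in absolute value. Hence the $a_k$ are bounded. At any point, each sum has at most two nonzero terms, which gives the stated bounds. Since $\partial C/\partial z\equiv1$, the bounds in (Q1) and (Q2) hold on $\Re^3$. So (Q) holds. Hypothesis (P) holds on the slab $|z|\le\delta_{\max}$. □

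Under rule (a), the pairs $(x_k,\lambda_k)$ just constructed are exactly the iterates of Newton's method for $\nabla_x\ell=0$, $C=0$.

**Lemma 4.8.** *Fix the parameters of the DEM class. For all small $\varepsilon$, some run with $\varepsilon_{tol}=\varepsilon$ makes at least $\kappa\varepsilon^{-4}\log(1/\varepsilon)$ trials. Its problem has $n=4$, $m=1$, and satisfies (P) and (Q) with constants independent of $\varepsilon$.*

*Proof.* Use the formulas of the preceding proof with

$$d=\sqrt\varepsilon,\qquad\theta=w=1,\qquad\mu_k=0,\qquad\lambda_k=-e_k .$$

Instead of (13), put $t_k=2\varepsilon$ for $k\le\varepsilon^{-4}$, and halve $t_k$ at each later index. Equations (14) still hold. The residual exceeds $\varepsilon$ for $k\le\varepsilon^{-4}$.

The $a_k$ defined by (15) are bounded. Moreover $y_k=O(\varepsilon)$, while $a_0$, $a_{k+1}-a_k$, $z_k$, and $\gamma_k$ are $O(\varepsilon^2)$. The translates of $\varphi$ sum to 1 and $d^2=\varepsilon$. So the first and second derivatives of $f$ and $C$ are bounded uniformly in $\varepsilon$.

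Add a fourth variable $v$, initially zero, and add $\chi(v)^2/2$ to $f$. Extend $H_k$ by a zero row and column. The intended step $s_k$ has length at most $2d$ for small $\varepsilon$.

While $\delta\ge4d/\alpha$, propose $s_k$ plus a displacement $v$ in the new variable, chosen to make the length equal to $\delta$. This step also minimizes the tangential model, and $Pred$ is unchanged. Since $v^2\ge12d^2$,

$$Ared=Pred-\tfrac12v^2\le16\rho\varepsilon^4-6\varepsilon<0 .$$

The step is rejected, and the radius becomes $\alpha\delta\ge4d$. Once $\delta<4d/\alpha$, propose $s_k$, which is accepted.

Each iteration starts with $\delta\ge\delta_{\min}$. It therefore contains at least $\kappa\log(1/\varepsilon)$ trials. □

### 4.5 Main Results

**Theorem 4.9.** *For the DEM class under (A1)–(A6) and either (P) or (Q), the following hold.*

*(i) A positive nonincreasing sequence $\{\xi_k\}$ is the record of some infinite run if and only if $\sum\xi_k^4<\infty$.*

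*(ii) With $\varepsilon_{tol}=\varepsilon\in(0,1/2]$, every run stops within $K\varepsilon^{-4}$ iterations and $K\varepsilon^{-4}\log(1/\varepsilon)$ trials.*

*(iii) Both orders in (ii) are attained on problems whose constants are independent of $\varepsilon$. The iteration count is attained under either rule (a) or rule (b).*

*Proof.* Necessity in (i) is Theorem 4.6. Sufficiency is Lemma 4.7, with $\delta_{\rm init}\ge2\xi_0/\sigma_1$.

Every iteration performed has $\varepsilon_k>\varepsilon$. So Theorem 4.6 bounds the number of iterations. By Lemma 4.5, all radii lie in $[\kappa\varepsilon^2,\delta_{\max}]$. Each iteration therefore has at most $K\log(1/\varepsilon)$ trials. This proves (ii).

For (iii), let $\varepsilon$ be small. Put $\xi_k=2\varepsilon$ for $k\le\varepsilon^{-4}$, and halve $\xi_k$ at each later index. Then $\sum\xi_k^4\le34$. Apply Lemma 4.7 for the iterations and Lemma 4.8 for the trials. □

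**Theorem 4.10.** *For the modified class under (A1)–(A6) and either (P) or (Q), the following hold.*

*(i) A positive nonincreasing sequence $\{\xi_k\}$ is the record of some infinite run if and only if $\sum\xi_k^2<\infty$.*

*(ii) With $\varepsilon_{tol}=\varepsilon\in(0,1/2]$, every run stops within $K\varepsilon^{-2}$ iterations.*

*(iii) Suppose that $\delta_{\min}=0$ and step 4 chooses $\delta\le\Gamma\delta_k$ for a fixed $\Gamma\ge1$. Then the total number of trials is at most $K\varepsilon^{-2}$, where $K$ also depends on $\Gamma$.*

*Proof.* Necessity in (i), and (ii), follow from Theorem 4.6.

For sufficiency, repeat the construction of Lemma 4.7 for rule (a), but with $w=0$. Then $C_k=0$, $R=N=0$, and $Pred_k=t_k^2\le\xi_k^2$. The update (2) changes nothing. The constants $a_k$ in (15) are bounded because $\sum\xi_k^2<\infty$.

For (iii), after $i$ acceptances and $j$ rejections the radius is at most $\delta_{\rm init}\Gamma^i\alpha^j$. By Lemma 4.5, every trial radius is at least $\kappa\varepsilon$. Hence $j\le K(i+\log(1/\varepsilon))$, and (ii) gives the result. □

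The exponent 2 is optimal among bounds that do not depend on the dimension. Carmon, Duchi, Hinder, and Sidford (2020)[2] consider smooth functions with 1-Lipschitz gradient and $f(x_0)-\inf f\le1$. They prove that, in high dimension, every method using values and derivatives needs at least $\kappa\varepsilon^{-2}$ evaluations in the worst case to reach $\|\nabla f\|\le\varepsilon$. Adding a variable $z$ and the constraint $z=0$ gives problems satisfying (Q) with uniform constants.

## 5 CONCLUDING REMARKS

The freedom that the DEM class allows in its multipliers and normal steps preserves convergence, but it squares the worst-case cost. Any $\tau\in(0,1)$ in (2) removes this loss and keeps that freedom.

Some members of the original class are already balanced. Assume (P), and use least-squares multipliers together with the exact normal step. Then $\nabla_x\ell_k^Ts^n=0$. The linearized constraint vanishes unless $\delta\le Kc_k$, and in that case $\|\lambda_+-\lambda_k\|\le Kc_k$. Hence $|R|\le Kc_k^2$, and (7) gives $T\le K\,Pred$. Such members need only $O(\varepsilon^{-2})$ iterations. Rules (a) and (b) show that changing just one of these two choices can bring back the exponent 4.

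The lower bound is not specific to the quadratic penalty term. Replace $\|C\|^2$ by $\psi(\|C\|)$ in $\Phi$, and correspondingly in $N$, where $\psi$ is continuous and strictly increasing with $\psi(0)=0$. With $\tau=0$, the construction for rule (a) gives $Pred_k=\rho\psi(t_k^2)$. It therefore yields runs of at least $\lfloor1/\psi(4\varepsilon^2)\rfloor$ iterations. If $\psi'(0)=0$, as differentiability of the merit function requires, this number is not $O(\varepsilon^{-2})$.

Theorem 4.6 does not assert that the points $x_k$ converge. The slow examples rely on a tuned cancellation, ill-conditioned reduced Hessians, and iterates that travel far. They describe the worst case and make no claim about typical behavior. We have not determined the exact rate when the iterates are confined to a fixed bounded set in fixed dimension.
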